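# A Tight Limit on Erasing Faint Backdoors by Adversarial Fine-tuning on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive Backdoor Erasing (PBE) fine-tunes an infected model on its own adversarial examples. We ask how strongly the trigger must be applied for the backdoor to work again. We study two-class leaky-ReLU networks of any fixed depth $L$, trained to minimum norm on data poisoned with a trigger of small norm $\rho$ orthogonal to the clean images. The defender runs SGD on all layers, with step sizes bounded relative to the model's scale. The fine-tuning examples are linearly separable, and the attack budget $\epsilon$ is small in terms of their margin.

Without weight decay, we prove that after $T\le e^{c/\rho}$ steps, **whatever attack is used, the trigger at amplitude $O(\epsilon+\rho^{1/L}+\rho\log T)$ still sends every image to the target-label**. Here $c$ and the implied constants do not depend on $\rho$. Exact attacks attain $\epsilon+\Omega(\rho\log T)$ once $T$ exceeds a polynomial. Raising the amplitude to a small constant well above $\epsilon$ therefore takes $e^{\Theta(1/\rho)}$ steps. We also quantify the effect of weight decay, and give a width-dependent bound for a class of multi-class ReLU networks with one hidden layer.

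## 1. Introduction

A neural network can be attacked during training or after it. A *backdoor attack* poisons the training data so that a trigger forces a target-label. An *adversarial attack* searches for a small perturbation that changes a prediction.

Mu et al. [1] connected the two. They observed that the untargeted adversarial examples of an infected model resemble triggered images, and they gave a lower bound on this alignment for linear classifiers. Their defense, PBE, fine-tunes the model on such examples with the true labels. The aim is to break the association between trigger and target-label.

Their evidence is a low attack success rate (ASR) at the trigger amplitude used for poisoning. That rate also falls if the model keeps its response to the trigger and merely raises a threshold. To distinguish these outcomes, we study the *reactivation amplitude*: the amplitude beyond which the trigger works on every image.

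We consider faint triggers, for which input gradients align almost perfectly with the trigger. The premise of PBE thus holds in a strong form. Even so, we find that **on separable fine-tuning data, with a small budget and bounded steps, the defense shifts the threshold and leaves the response almost intact**. A better attack cannot change this. The bound holds even if the defender knows the trigger and uses it as the perturbation.

The reason is that an adversarial example consists mostly of its image. A gradient step changes the weights that read the image much more than those that read the trigger. The loss becomes small before the trigger weights have moved appreciably.

We prove three groups of results.

- For two-class leaky-ReLU networks of any depth in the regime above, we bound the reactivation amplitude after any adaptive sequence of fine-tuning examples. We match the bound up to a constant factor and a term that vanishes with the trigger norm.
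- For networks without biases and isotropic data in dimension $d$, a well-conditioned set of $m\ll d$ clean images leaves a trigger of norm $O(\epsilon\sqrt{m/d})$ effective on most test images. This trigger lies well inside the attack ball.
- We give a related bound for plain ReLU networks with any number of classes and one hidden layer, where each neuron feeds one logit.

## 2. Related Work

**Backdoor Attack.** Poisoning with a weak trigger and testing with a stronger one goes back to the blending attack [2]. Recent theory studies trigger strength in generalized linear models [3] and in a quadratic neuron [4]. Those results concern planting a backdoor, whereas ours concern removing it.

**Backdoor Defense.** PBE and its extension [1, 5] analyze the infected model, but not the fine-tuning dynamics. Guarantees for adversarial unlearning [6, 7] cover triggers inside the perturbation set. Li et al. [8] bound the time sufficient to forget a backdoor under strongly convex losses. Reactivation of apparently purified models has been demonstrated experimentally [9, 10, 11], so the phenomenon itself is not our discovery. We know of no earlier matching bounds on the reactivation amplitude or the erasing time of deep networks.

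**Adversarial Attack and Defense.** The closest results are for linear classifiers. On separable data, Euclidean adversarial training converges in direction to the maximum-margin classifier [12], which gives no weight to an orthogonal trigger. Charles et al. [13] show that gradient-based adversarial training reaches the margin set by its budget in polynomial time, while ordinary gradient descent can need exponential time. We prove an exponential lower bound for going well beyond the budget, for every attack and for nonlinear networks of any depth. Melamed et al. [14] use the fact that clean training leaves weights orthogonal to the data unchanged. Adversarial training does change these weights, and we bound by how much.

Our proof builds on the perceptron argument [15] and its uses for shallow networks [16, 17, 18]. It is also related to lazy training [19]. The new ingredient is that the backdoor itself supplies the separating direction in parameter space, so neither random initialization nor large width is needed. The norm comparison in Proposition 1 is in the spirit of [20].

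## 3. Our approach

### 3.1. Backdoor Attack

Labels are $y\in\{-1,+1\}$, and the target-label is $+1$. The trigger is $\rho p$ for a unit vector $p$. Clean images lie in
$$\mathcal X=\{x:\ |x|\le1,\ \langle x,p\rangle=0\}.$$
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Pi=I-pp^\top$. The model is
$$f(z;\theta)=W_L\,\sigma\big(\cdots\sigma(W_1z+b_1)\cdots\big)+b_L,\qquad \sigma(s)=\max(s,\alpha s),$$
with $L\ge1$ and $0<\alpha\le1$. Backpropagation may use any value $\sigma'(0)\in[\alpha,1]$.

**Definition 1.** Let $\beta\ge1$ and $0<\kappa\le1$. The model $\theta$ is a *$(\beta,\kappa,\mu)$-backdoor* if $\|W_i\|\le\beta$ for all $i$, and
$$W_LD_{L-1}W_{L-1}\cdots D_1W_1p\ \ge\ \kappa\beta^L,\qquad \|W_1\Pi\|+\sum_i|b_i|\ \le\ \mu\beta \tag{1}$$
for all diagonal matrices $D_i$ with diagonal entries in $[\alpha,1]$.

Every input gradient of such a model is within angle $\arctan(\mu/\kappa)$ of the trigger. Ordinary poisoning with a faint trigger produces these models.

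**Proposition 1.** *Take a finite clean training set in $\mathcal X$. Suppose that a depth-$L$ network of parameter norm $B$, with one neuron fewer in each hidden layer, outputs exactly its labels. Add $(x+\rho p,+1)$ for one or more non-target images $x$, keeping the clean copy of at least one of them. Assume*
$$(2/\rho)^{1/L}\ge\max(1,\,8LB\alpha^{1-L}).$$
*Then every minimizer of $|\theta|^2$ subject to $yf\ge1$ on the poisoned set is a $(\beta,\kappa,\mu)$-backdoor with*
$$2/\rho\le\beta^L\le2.6/\rho,\qquad \kappa=\alpha^{L-1}/2,\qquad \mu=\sqrt{L+1}\,B\,(\rho/2)^{1/L}.$$

The training set need not be linearly separable.

### 3.2. Backdoor Defense

The defender starts from a $(\beta,\kappa,\mu)$-backdoor $\theta_0$ and takes $T\ge1$ steps
$$\theta_{t+1}=(1-\lambda_t)\Big(\theta_t-\eta_t\,\mathbb E_{(z,y)\in\mathcal B_t}\nabla_\theta\log\big(1+e^{-yf(z;\theta_t)}\big)\Big). \tag{2}$$
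Here $\mathbb E$ averages over a batch $\mathcal B_t$, and $\lambda_t\in[0,1)$ is the weight decay. Put
$$\beta_t=\beta\prod_{s<t}(1-\lambda_s),\qquad N=\beta_T^L .$$
We assume $0\le\eta_t\le h\,\beta_t^{2-2L}$ for some $h\ge1$. This is the scale at which one step can change a logit by about $h$.

We measure the result by the reactivation amplitude
$$A(\theta)=\inf\{a\ge0:\ f(x+sp;\theta)>0\ \text{ for all }x\in\mathcal X,\ s>a\}.$$
Above this amplitude the ASR is 100%. A model that ignores $p$ and assigns some image to the non-target class has $A=\infty$.

### 3.3. Untargeted Adversarial Attack

The batches may be chosen in any way, with knowledge of the model and the trigger. We require only that, for some $\gamma\in(0,1]$ and some unit vector $(v,v_0)$, every example used satisfies
$$|z|\le1,\qquad |\langle z,p\rangle|\le\epsilon,\qquad y(\langle v,z\rangle+v_0)\ge\gamma. \tag{3}$$
Networks without biases are also allowed, and for them we require $v_0=0$.

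Suppose the clean extra images have norm at most $1-\epsilon$ and margin $\gamma+\epsilon$. Then Eq. (3) holds for every Euclidean attack of budget $\epsilon$. It covers any number of PBE rounds and any interleaving of adversarial and clean steps. Poisoned images missed by PBE's filter are covered with $\epsilon+\rho$ in place of $\epsilon$, provided Eq. (3) otherwise still holds.

Separability is also assumed in the analysis of [1]. Here it is needed only for the fine-tuning examples. Linearly independent images are separable under every labeling, though possibly with a small margin.

### 3.4. Observation and Analysis

#### 3.4.1 An Informal Observation

Take a linear model with a large weight $u$ along $p$, and extra images $\pm\gamma v$. For each unit that fine-tuning adds along $v$, it removes about $\epsilon/\gamma$ along $p$. The adversarial examples are classified correctly once the weight along $v$ reaches about $u\epsilon/\gamma$. By then only a fraction $(\epsilon/\gamma)^2$ of the trigger weight is gone. Afterwards the logits grow only logarithmically with time.

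#### 3.4.2 Theoretical Analysis

The same behavior occurs at every depth, with all layers trained.

**Theorem 1.** *Consider any run of Eq. (2) that satisfies Eq. (3), and suppose*
$$\zeta:=\epsilon+\mu+\frac{Lh+\log T}{N}\ \le\ \frac{\kappa^2\gamma^{3/2}}{34L}. \tag{4}$$
*Then for every $t\le T$, the slope of $f(\cdot;\theta_t)$ along $p$ is everywhere at least*
$$\Big(\kappa-\frac{222L^{3/2}\zeta^2}{(\kappa\gamma)^3}\Big)\beta_t^L\ \ge\ 0.8\,\kappa\beta_t^L,$$
*and*
$$A(\theta_t)\le\frac{17\sqrt L}{\kappa^2\gamma}\,\zeta .$$

Apart from weight decay, the guaranteed slope falls only at second order in $\zeta$, while the threshold moves at first order. Neither bound depends on the width or the input dimension.

The dependence on $\epsilon$ and $T$ is attained. By *exact fine-tuning* we mean Eq. (2) with $\lambda_t=0$ and $\eta_t=\beta^{2-2L}$, where each batch contains a worst-case Euclidean perturbation of each extra image.

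**Theorem 2.** *Run exact fine-tuning with budget $\epsilon$ on $m$ images in $\mathcal X$. Assume Eq. (3), Eq. (4) with $h=1$, and $T\ge\big(mN/(\kappa\gamma)^2\big)^2$. Then at some step $t<T$, every extra image is classified correctly throughout its $\epsilon$-ball, and every non-target extra image satisfies*
$$f(x+sp;\theta_t)<0\qquad\text{for }\ 0\le s\le\epsilon+\frac{\log T}{3N}.$$

If $\rho\le\epsilon$, the original trigger then has ASR zero on the non-target extra images. Theorem 1 applies to this same model.

### 3.5. Limits of Progressive Backdoor Erasing

**Threat Model and Defense setting.** The attacker poisons as in Proposition 1 and may choose a different amplitude at test time. The defender follows Eq. (2) and Eq. (3). We fix $L,\alpha,B,\gamma$ and set $c=\kappa^2\gamma^{3/2}/(170L)$.

#### 3.5.1 The Number of Steps

**Corollary 1.** *Fix $0<a\le c$ and $\epsilon\le ca$, and let $\rho$ be sufficiently small.*

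*(i) Every run ending with $A(\theta_T)\ge a$ satisfies*
$$Lh+\log T\ >\ \frac{4ca}{\rho}\prod_{t<T}(1-\lambda_t)^L .$$

*(ii) On a fixed extra set containing a non-target image, exact fine-tuning reaches $A\ge a$ within $e^{9a/\rho}$ steps.*

With bounded $h$ and no weight decay, the optimal number of steps is therefore $e^{\Theta(1/\rho)}$. A run of polynomial length with bounded $h$ can succeed only if decay shrinks the output scale $\beta^L$ by a factor $O(\rho\log(1/\rho))$. Up to the logarithm, that much decay would reduce the trigger slope to a constant on its own.

#### 3.5.2 The Number of Clean Images

**Corollary 2.** *Assume the hypotheses of Theorem 1 for a network without biases. Let $x\in\mathcal X$ be a test image, independent of the run, with $\|\mathbb E\,xx^\top\|\le\tau^2$. With probability at least $1-\delta$, we have $f(x+sp;\theta_T)>0$ for all*
$$s>\frac{3}{2\kappa}\Big(\mu+\frac{7\tau\zeta}{\kappa\gamma\sqrt\delta}\Big).$$

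For example, let images be uniform on a sphere of radius $1/2$ in a $d$-dimensional subspace orthogonal to $p$, so that $\tau^2=1/(4d)$. Suppose the Gram matrix of the $m$ extra images has least eigenvalue at least $1/16$, as is typical for $m\ll d$. The least-norm linear interpolant of their labels then has norm at most $4\sqrt m$.

We may thus take $\gamma=1/(8\sqrt m)$ for any $\epsilon$ strictly below the threshold in Eq. (4). Let $\rho\to0$ with $h$ fixed, no decay, and $\log T=o(1/\rho)$. The amplitude in Corollary 2 tends to
$$\frac{42\,\epsilon}{\kappa^2}\sqrt{\frac{m}{\delta d}}.$$
In this regime, **the defender needs $m=\Omega(d)$ images even to stop triggers within the attack budget**.

## 4. More Results

### 4.1. Plain ReLU and Many Classes

Let $\sigma(s)=\max(s,0)$, and let there be $K$ classes with target-label $l$. Each of $n$ hidden neurons feeds one logit:
$$f_k(z)=\sum_{j\in I_k}a_j\,\sigma(\langle w_j,z\rangle).$$
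Hidden biases can be represented by a constant input coordinate. The infected model is *balanced*, meaning $|a_j|=|w_j|$, as holds at stationary points of training with weight decay. Let $W_0$ be its matrix of hidden weights, and put $\beta=|W_0|$ and $\mu=|W_0\Pi|/\beta$.

Both layers follow gradient flow on the softmax cross-entropy for time $T\ge2$, without decay and with batches that may vary in time. Every example satisfies $|z|\le1$ and $|\langle z,p\rangle|\le\epsilon$. For each class $k$ there is a unit vector $v_k$ with $\langle v_k,z\rangle\ge\gamma$ when $y=k$ and $\langle v_k,z\rangle\le-\gamma$ otherwise.

**Theorem 3.** *In this setting, put*
$$\xi=\frac\epsilon\gamma+\mu+\frac{\sqrt{n\log(KT)}}{\gamma\beta}.$$

*(i) We have $|(W_T-W_0)p|\le3\beta\xi\epsilon/\gamma$.*

*(ii) Suppose the infected model has $f_l(p)-f_k(p)\ge\kappa\beta^2$ for all $k\ne l$, and $\xi\le\kappa/18$. Then the fine-tuned model predicts $l$ on $x+sp$ for all $x\in\mathcal X$ and $s>10\xi/\kappa$.*

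Part (i) does not require a faint trigger. A trigger of norm $\rho$ that reverses a unit margin forces $\beta^2\ge2/\rho$. For fixed $n,\kappa,\gamma$ and small $\epsilon/\gamma+\mu$, part (ii) therefore also holds for a time exponential in $1/\rho$.

### 4.2. Non-separable Extra Data

The separability assumption cannot be dropped.

**Proposition 2.** *Let $L=1$. Take $m$ extra images of norm at most $1-\epsilon$ whose two classes have convex hulls at distance $2\gamma_0<2\epsilon$. Within $\lceil|\theta_0|^2\rceil$ steps, exact fine-tuning reaches $|W_1|\le3m/(\epsilon-\gamma_0)$.*

For the model of Proposition 1, the trigger slope then falls from order $1/\rho$ to a constant in $O(\rho^{-2})$ steps.

## 5. Conclusion

For faint backdoors and separable fine-tuning data, adversarial examples can point almost exactly along the trigger and still fail to erase it. Under our assumptions, they raise the reactivation amplitude by the order of the attack budget, and further steps help only logarithmically.

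We do not cover normalization layers, momentum, adaptive optimizers or deep plain-ReLU networks, and our constants deteriorate exponentially with depth through $\kappa$. The results do not contradict the experiments of [1], which use a fixed trigger amplitude. They suggest reporting ASR over a range of amplitudes.

## Supplemental Material

### A. Proof of Proposition 1

Put $\beta_*=(2/\rho)^{1/L}$. Multiply the first layer of the benign network on the right by $\Pi$. This preserves its clean outputs and does not increase its norm.

Use the spare neurons to add a chain without biases, with first weight $\beta_*p$ and all later weights $\beta_*$. For $L=1$, add $\beta_*p$ to the weight vector. The chain outputs $0$ on clean images and $2$ on poisoned ones. The resulting network is feasible, so every minimizer satisfies
$$|\theta|^2\le L\beta_*^2+B^2. \tag{5}$$

For a minimizer, let $n_1=|W_1p|$ and $n_i=|W_i|$ for $i\ge2$. Expand $W_L\cdots W_2(W_1p)$ as a sum over paths through the hidden layers. Let $c_+$ be the sum of the positive terms and $-c_-$ the sum of the negative terms.

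Inserting the matrices $D_i$ multiplies each term by a number in $[\alpha^{L-1},1]$. The product in Eq. (1) therefore lies between $\alpha^{L-1}c_+-c_-$ and $c_+$. The output rises by at least $2$ between a clean image and its poisoned copy, so $c_+\ge2/\rho$. Submultiplicativity of the Frobenius norm and the AM–GM inequality give
$$\beta_*^L\le c_+\le c_++c_-\le\prod_in_i\le\Big(\frac1L\sum_in_i^2\Big)^{L/2}. \tag{6}$$

Hence $\sum_in_i^2\ge L\beta_*^2$, and Eq. (5) yields $|W_1\Pi|^2+\sum_i|b_i|^2\le B^2$. By Cauchy–Schwarz,
$$\|W_1\Pi\|+\sum_i|b_i|\le\sqrt{L+1}\,B=\mu\beta_*.$$

Let $r_i=n_i/\beta_*$. Since $\prod_ir_i\ge1$ and $\log r\le r-1$,
$$\sum_i(r_i-1)^2\le\sum_i(r_i^2-1-2\log r_i)\le B^2/\beta_*^2.$$
Thus $n_i\le\beta_*+B$, and all operator norms are at most $\beta:=\beta_*+2B$. The assumption on $\rho$ gives $\beta^L\le e^{1/4}\beta_*^L\le2.6/\rho$.

Finally, Eq. (5) and Eq. (6) give
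$$c_-\le\beta_*^L\big(e^{B^2/(2\beta_*^2)}-1\big)\le\alpha^{L-1}\beta_*^L/64.$$
Therefore $\alpha^{L-1}c_+-c_-\ge\frac{63}{64}e^{-1/4}\alpha^{L-1}\beta^L\ge\kappa\beta^L$. ∎

### B. Proof of Theorem 1

**Normalization.** Eq. (4) implies $N\ge34$, so $\beta_t\ge1$ for all $t\le T$. Put $\bar\theta_t=\theta_t/\beta_t$ and $F_t(z;\bar\theta)=\beta_t^{-L}f(z;\beta_t\bar\theta)$. This is the network with weights $\bar W_i$ and biases $\beta_t^{1-i}\bar b_i$. Eq. (2) becomes
$$\bar\theta_{t+1}=\bar\theta_t+\nu_t\,\mathbb E[\omega\,y\,\nabla F_t],\qquad \omega=\frac1{1+e^{yf(z;\theta_t)}},\qquad \nu_t=\eta_t\beta_t^{L-2}\le\frac hN .$$

Collect the first layer and all biases in $\phi=(\bar W_1,\bar b_1,\dots,\bar b_L)$, and define
$$g_t=\nu_t\mathbb E\,\omega,\qquad G_t=\sum_{s<t}g_s,\qquad X_t=|\phi_t-\phi_0|.$$

At a given input, let $D_i$ contain the activation derivatives of layer $i$. Set $J_L=1$ and $J_i=J_{i+1}\bar W_{i+1}D_i$. Then $\nabla_{\bar W_1}F_t=J_1^\top z^\top$ and $\nabla_{\bar b_i}F_t=\beta_t^{1-i}J_i^\top$. Since $\sigma(s)=\sigma'(s)s$,
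$$F_t=J_1\bar W_1z+\sum_i\beta_t^{1-i}J_i\bar b_i=\langle\nabla_\phi F_t,\phi\rangle. \tag{7}$$

**Induction hypothesis.** Put
$$\Delta=\frac{185\sqrt L\,\zeta^2}{(\kappa\gamma)^3},\qquad M=\frac{11\sqrt L\,\zeta}{\kappa\gamma}.$$
Eq. (4) gives $L\Delta\le\kappa/6$, and hence $(1+\Delta)^L\le1.2$. We prove for all $t\le T$:

- **(H1)** $X_t\le7\zeta/(\kappa\gamma)$ and $G_t\le14\zeta/(\kappa\gamma)^2$.
- **(H2)** Each of $\bar W_1p,\bar W_2,\dots,\bar W_L$ is within distance $\Delta$ of its initial value.

Both hold at $t=0$. We first record their consequences at any step where they hold. Let $u$ be the initial value of $\bar W_1p$, so $|u|\le1$. By (H2), $|J_i|\le1.2$. Replacing the factors in Eq. (1) one at a time gives, for every activation pattern,
$$J_1u,\ \ J_1\bar W_1p\ \in\ [\kappa-1.2L\Delta,\ 1.2]\subseteq[0.8\kappa,\ 1.2]. \tag{8}$$
By Eq. (1) and (H1), every $z$ with $|z|\le1$ and $|\langle z,p\rangle|\le\epsilon$ satisfies
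$$|\bar W_1z|+\sum_i|\bar b_i|\le\epsilon+\mu+\sqrt{L+1}\,\frac{7\zeta}{\kappa\gamma}\le M. \tag{9}$$

Now assume (H1) and (H2) at all steps $s<t$.

**Step 1: the backdoor supplies a separating direction.** Let $E=(uv^\top,v_0u,0,\dots,0)$, so $|E|\le1$. By Eq. (3) and Eq. (8),
$$y\langle\nabla_\phi F_s,E\rangle=(J_1u)\,y(\langle v,z\rangle+v_0)\ge\kappa\gamma/2.$$
Summing the updates gives
$$X_t\ge\langle\phi_t-\phi_0,E\rangle\ge\kappa\gamma\,G_t/2. \tag{10}$$

**Step 2: the displacement is small.** Write $q=yf(z;\theta_s)$. Since $\omega\le e^{-q}$, we have
$$\omega q\le\omega\log T+\frac1{eT}.$$
Also, Eq. (1) gives $|\langle\nabla_\phi F_s,\phi_0\rangle|\le1.2(\epsilon+\mu)$. Using Eq. (7) and $\beta_s^L\ge N$, we obtain
$$\langle\phi_s-\phi_0,\ \phi_{s+1}-\phi_s\rangle\le g_s\Big(\frac{\log T}N+1.2(\epsilon+\mu)\Big)+\frac{h}{eTN^2}.$$

Each of the $L+1$ blocks of $\nabla_\phi F_s$ has norm at most $1.2$. Therefore
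$$|\phi_{s+1}-\phi_s|^2\le1.44(L+1)g_s^2\le3Lh\,g_s/N.$$
Expanding $X_{s+1}^2$ and summing over $s<t$ gives
$$X_t^2\le3\zeta G_t+\zeta^2.$$
With Eq. (10), this yields $X_t^2\le6\zeta X_t/(\kappa\gamma)+\zeta^2$. Hence $X_t\le6\zeta/(\kappa\gamma)+\zeta\le7\zeta/(\kappa\gamma)$. Applying Eq. (10) again proves (H1) at step $t$.

**Step 3: the trigger pathway moves at second order.** For $i\ge2$, the gradient with respect to $\bar W_i$ is the outer product of $J_i$ and the activation of layer $i-1$. By (H2) and Eq. (9), its norm is at most
$$(1+\Delta)^{L-i}(1+\Delta)^{i-2}M\le1.2M.$$
For the first layer,
$$|(\nabla_{\bar W_1}F_s)p|=|J_1|\,|\langle z,p\rangle|\le1.2\epsilon\le1.2M.$$
Each quantity in (H2) has thus moved by at most $1.2MG_t\le\Delta$. This completes the induction.

**Conclusion.** Along any line parallel to $p$, the function $F_t$ is piecewise linear with slopes of the form $J_1\bar W_1p$. The slope bound is therefore Eq. (8), since $1.2\cdot185=222$.

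For $x\in\mathcal X$, Eq. (7) and Eq. (9) give $|F_t(x)|\le1.2M$. Thus, for $s\ge0$,
$$F_t(x+sp)\ge0.8\kappa s-1.2M.$$
This is positive for $s>1.5M/\kappa=16.5\sqrt L\,\zeta/(\kappa^2\gamma)$. ∎

### C. Proof of Theorem 2

Here $\nu_t=1/N$. By (H1) and $\zeta\le1/34$,
$$\sum_{t<T}\mathbb E_{\mathcal B_t}\,\omega=NG_T\le\frac{N}{2(\kappa\gamma)^2}.$$
At some step, all $m$ examples therefore have
$$\omega\le\frac{mN}{2(\kappa\gamma)^2T}\le\frac1{2\sqrt T}.$$
Their margins are $\log(1/\omega-1)\ge\frac12\log T$. The attacks are exact, so the same bound holds throughout each $\epsilon$-ball.

By Eq. (8), the slope along $p$ is at most $1.2N$. For a non-target image and $s\ge\epsilon$,
$$f(x+sp)\le-\tfrac12\log T+1.2N(s-\epsilon),$$
which is negative in the stated range. ∎

### D. Proofs of the Corollaries

**Corollary 1.** The threshold in Eq. (4) equals $5c$. For small $\rho$ we have $\epsilon+\mu\le2ca$.

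If $(Lh+\log T)/N\le2ca$, then $\zeta\le4ca$, and Theorem 1 gives $A(\theta_T)\le0.4a$. Part (i) follows because $N\ge(2/\rho)\prod_t(1-\lambda_t)^L$.

For (ii), take $T=\lceil e^{3Na}\rceil$. As $\rho\to0$, we have $\zeta=\epsilon+3a+o(1)\le5c$. Also $T$ exceeds the polynomial in Theorem 2, and $T\le e^{9a/\rho}$. That theorem gives a step with $A\ge\epsilon+a$. ∎

**Corollary 2.** Let $V$ be the total change in $\bar W_1$. Then $\mathbb E|Vx|^2\le\tau^2X_T^2$. By Markov's inequality, $|Vx|\le\tau X_T/\sqrt\delta$ with probability at least $1-\delta$. Without biases, Eq. (7) gives $|F_T(x)|\le1.2(\mu+|Vx|)$. Now use (H1) and the slope bound $0.8\kappa$. ∎

### E. Proof of Theorem 3

Let $\pi_k$ be the softmax probabilities, $e_k=\mathbf 1[y=k]-\pi_k$, and $\sigma_j'=\sigma'(\langle w_j,z\rangle)$. For $j\in I_k$, the flow satisfies almost everywhere
$$\dot w_j=a_j\,\mathbb E[e_k\sigma'_jz],\qquad \dot a_j=\mathbb E[e_k\,\sigma(\langle w_j,z\rangle)].$$
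These equations conserve $a_j^2-|w_j|^2$, as in [21], so the network stays balanced. Consequently $|\dot a_j|\le|a_j|$, and no $a_j$ changes sign.

Write $\delta w_j$ for the total change in $w_j$, and put
$$\Gamma_j=\int_0^T|a_j|\,\mathbb E[|e_k|\sigma_j']\,dt,\qquad H=|W_T-W_0|.$$
The signs of $e_k$ and $\langle v_k,z\rangle$ agree. Hence
$$|\delta w_j|\ge\operatorname{sign}(a_j)\langle\delta w_j,v_k\rangle\ge\gamma\Gamma_j,\qquad |\langle\delta w_j,p\rangle|\le\epsilon\Gamma_j.$$
It follows that
$$|(W_T-W_0)p|\le\epsilon H/\gamma,\qquad \sum_j\Gamma_j\le\sqrt n\,H/\gamma. \tag{11}$$

Next we bound the growth of the norm. We have
$$\frac{d}{dt}|W|^2=2\,\mathbb E\sum_{k\ne y}\pi_k(f_y-f_k).$$
Let $Q=\log(KT)\ge1$ and $q=f_y-f_k$. Since $\pi_k\le e^{-q}$,
$$\pi_kq\le\pi_k\min(q_+,Q)+e^{-Q-1}\le\pi_k\sqrt Q\big(\sqrt{|f_y|}+\sqrt{|f_k|}\big)+e^{-Q-1}.$$
Summed over $k\ne y$, the first terms give $\sqrt Q\sum_k|e_k|\sqrt{|f_k|}$. Balancedness and $|z|\le1$ give $\sqrt{|f_k|}\le\sum_{j\in I_k}|a_j|\sigma_j'$. Integrating and using Eq. (11),
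$$|W_T|^2-|W_0|^2\le2\sqrt Q\sum_j\Gamma_j+1\le2\sqrt{nQ}\,H/\gamma+1.$$

Splitting along $p$ and its orthogonal complement also gives
$$|\langle W_0,W_T-W_0\rangle|\le\beta(\epsilon/\gamma+\mu)H.$$
Therefore $H^2\le2\beta\xi H+1$. Since $\beta\xi\ge1$, we get $H\le3\beta\xi$. Part (i) follows from Eq. (11).

For (ii), note that $\kappa\le1$, so $H\le\beta/6$. Each $a_j$ changes by at most $|\delta w_j|$. Thus $f_l(p)-f_k(p)$ changes by at most
$$H(\beta+H)+\beta H\le9\beta^2\xi\le\kappa\beta^2/2.$$
For the final model, $x\in\mathcal X$ and $s\ge0$,
$$(f_l-f_k)(x+sp)\ge s\,(f_l-f_k)(p)-\sum_j|a_j|\,|\langle w_j,x\rangle|\ge\frac{s\kappa\beta^2}2-(\beta+H)(\mu\beta+H).$$
The subtracted product is less than $5\beta^2\xi$, which proves (ii). ∎

### F. Proof of Proposition 2

The robust loss
$$R(\theta)=\frac1m\sum_i\log\Big(1+e^{\epsilon|W_1|-y_i(W_1x_i+b_1)}\Big)$$
is convex. Exact fine-tuning takes unit steps along its subgradients, whose squared norms are at most $2$. Hence
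$$|\theta_{t+1}|^2\le|\theta_t|^2-2\big(R(\theta_t)-R(0)\big)+2.$$
Summing over $T\ge|\theta_0|^2$ steps gives an iterate with $R\le\log2+\frac32<3$.

The two convex hulls contain points at distance $2\gamma_0$. At any $\theta$, some image therefore has clean margin at most $\gamma_0|W_1|$. This gives $R(\theta)\ge(\epsilon-\gamma_0)|W_1|/m$, and the claim follows. ∎
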